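# The Centralization Threshold of Lightning Creation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payment channel networks are built by users who pay for channels, pay routing fees, and earn routing fees. We ask whether these incentives force a dominant hub. We study the Lightning creation game, in which users choose payees by a Zipf law with exponent $s$ on the degree ranking. Channels are bought unilaterally, prices are fixed, and the number $n$ of users is large.

For $0\le s<1$, every pure Nash equilibrium has bounded diameter, and $O_\varepsilon(\sqrt n)$ nodes forward a $1-\varepsilon$ fraction of all payments. For $1/\sqrt5<s<1$, every equilibrium has a single node that holds $\Omega(n)$ channels and forwards a constant fraction of all payments. The exponent $1/\sqrt5$ is sharp when ties in degree are broken by a fixed order: for every smaller $s$ and sufficiently expensive channels, we construct equilibria in which each node has $O(\sqrt n)$ channels and forwards an $O(1/\sqrt n)$ fraction of the payments.

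## I. Introduction

Payment channel networks (PCNs), such as the Lightning Network [4], move payments off the blockchain by routing them through intermediaries. An intermediary can observe or refuse the payments it handles. It therefore matters whether routing ends up in a few hands, and measurements show that it is highly concentrated [5], [6]. Is this concentration forced by the users' incentives?

Avarikioti, Heimbach, Wang and Wattenhofer [2] modelled the formation of a PCN as a creation game with uniform payments. Avarikioti, Lizurej, Michalak and Yeo [1] let the payments depend on the network: a user pays the node with the $k$-th largest degree with probability proportional to $k^{-s}$. Both works test particular topologies for stability, and both point to the star. However, the stability of the star shows only that centralization is possible. To decide whether it is unavoidable, one has to control all equilibria.

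We do this for $s<1$. In this range any $o(n)$ users receive a vanishing fraction of the payments, so the demand itself singles out no dominant node. For fixed prices and large $n$, our contributions are the following.

- **A square-root law.** For $0\le s<1$, every equilibrium has bounded diameter and $O(n)$ channels. A set of $O_\varepsilon(\sqrt n)$ nodes forwards a $1-\varepsilon$ fraction of the payments, and some node has degree $\Omega(\sqrt n)$ (Theorems 1 and 2).
- **A forced hub.** For $1/\sqrt5<s<1$ and all positive prices, every equilibrium has a node of degree $\Omega(n)$ that forwards a constant fraction of the payments (Theorem 3).
- **Sharpness.** For $0\le s<1/\sqrt5$, sufficiently expensive channels, and ties broken by a fixed order, some equilibria attain the square-root law (Theorem 4).

The first two results hold for both treatments of ties described in [1].

The mechanism behind the threshold is competition for popular payees. Without a dominant hub, such a payee attracts intermediaries until one more channel to it would make only a small loss. A new intermediary can reduce this loss further, because its channel raises the payee's rank. By opening many such channels at once, it also takes over the payments between their endpoints. Above $1/\sqrt5$ this gain exceeds the losses.

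## II. The Model

We use the utility function from the equilibrium analysis of [1], with no budgets or capacity limits. As in [2], the user who opens a channel pays for it.

### A. Channels and payments

The users are $V=\{1,\dots,n\}$. Each user $u$ chooses a set $S_u\subseteq V\setminus\{u\}$ and owns a channel to each of its members. The channels form an undirected graph $G$ with distance $d(x,y)$.

**Transaction distribution:** Fix $0\le s<1$. The *popularity* of position $k$ is
$$q(k)=\frac{n\,k^{-s}}{\sum_{i=1}^{n-1}i^{-s}}=(1+o(1))(1-s)(n/k)^s .$$
Each user $x$ sends one unit of payments. It ranks the other users by decreasing degree and sends $p_{xy}=q(k)/n$ to the user $y$ in position $k$. There are two rules.

- Under the *ordered rule*, degrees are taken in $G$ and ties go to the smaller label. This is Equation (1) of [1] with a fixed tie-breaking order.
- Under the *averaged rule*, degrees are taken in $G-x$ and probabilities are averaged over tied nodes. This is the modification that [1] goes on to use. It amounts to breaking ties by a uniformly random order.

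The ranking is recomputed after every deviation.

**Routes:** A *route* is a directed shortest path. Let $m(x,y)$ count the routes from $x$ to $y$. Each has *traffic* $p_{xy}/m(x,y)$ and *weight* $1/(n\,m(x,y))$. The total traffic is $n$. The *share* $t_{xy}(u)$ is the fraction of these routes with $u$ as an interior node.

### B. Utility

User $u$ *forwards* $F(u)=\sum_{x,y}p_{xy}t_{xy}(u)$ units. For constants $a,b,l>0$, its utility is
$$\mathcal U_u=b\,F(u)-a\sum_{y\ne u}p_{uy}\,(d(u,y)-1)-l\,|S_u| ,$$
or $-\infty$ if $G$ is disconnected. An *equilibrium* is a pure Nash equilibrium, with arbitrary changes of $S_u$ allowed. Every equilibrium is connected, and no channel in it is bought twice.

If $l\ge a+b/2$, the star owned by its center is an equilibrium for every $s$. Indeed, a leaf that opens $i\ge1$ channels gains at most $a+bi/2$.

In all proofs we rescale so that $b=1$. The letters $c,C$ denote positive constants that depend only on $a,l,s$ and may change from line to line. Primes on $p$ and $q$ denote values after a deviation.

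**Lemma 1.** *Under both rules the following hold.*

*(a) We have $p_{xy}\ge(1-s)/n$. Any $k$ nodes receive at most $C(k/n)^{1-s}$ from each sender. A set of routes of weight $\varepsilon n$ has traffic at most $C\varepsilon^{1-s}n$.*

*(b) If a deviation preserves the relative ranking of the nodes outside $Y$, then $\sum_y|p'_{xy}-p_{xy}|\le C(|Y|/n)^{1-s}$. Under the ordered rule, the sum is also at most $2\sum_{y\in Y}|p'_{xy}-p_{xy}|$.*

*(c) Adding channels at $u$ never lowers $t_{xy}(u)$.*

*Proof.* Part (a) follows from the formula for $q$ and, for the last claim, from concavity over the senders.

For (b), fix the tie-breaking order and consider the cut between positions $k$ and $k+1$. Nodes outside $Y$ cross it in one direction only, so at least as many nodes of $Y$ cross it. Multiply by $(q(k)-q(k+1))/n$ and sum over $k$. This gives the second bound. The first follows from (a), after averaging over orders if necessary.

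For (c), either $d(x,y)$ drops and the share becomes $1$, or only routes through $u$ are added. ∎

## III. Structural Properties of All Equilibria

### A. Diameter and number of channels

We first show that stable networks are small worlds and are sparse.

**Theorem 1.** *Fix $0\le s<1$ and $a,b,l>0$. Under either rule, every equilibrium has diameter at most $C$ and at most $Cn$ channels.*

*Proof.* Suppose that a sequence of equilibria has diameter $D\to\infty$. Call a pair *far* if its distance exceeds $5\sqrt D$. Let $X$ be a maximal set of nodes with pairwise distances above $2\lfloor\sqrt D\rfloor$. The balls of radius $\lfloor\sqrt D\rfloor$ around its members are disjoint, so $|X|=o(n)$.

A node $u$ that links to $X$ gets share $1$ on every far pair not containing $u$. The channels cost $o(n)$, and by Lemma 1(b) so does the change of ranking. Hence
$$\sum_{\text{far}}(1-t_{xy}(u))=o(n^2)$$
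uniformly in $u$. Summing over $u$ gives $\sum_{\text{far}}(n-d(x,y))=o(n^3)$. For each $\varepsilon>0$, at most $\varepsilon n^2$ pairs have distance above $(1-\varepsilon)n$. So only $o(n^2)$ pairs are far.

By Lemma 1(a), the average payment now travels $o(D)$ steps, so some $u$ has $F(u)=o(D)$. Choose $v$ with at least $n/2$ nodes within distance $5\sqrt D$, and choose $v'$ with $d(v,v')\ge D/2$. By linking to $v$ and $v'$, node $u$ takes over all pairs between those $n/2$ nodes and the ball of radius $D/8$ around $v'$. It earns $\Omega(D)$, while its old revenue, its new channels and any increase in its fees total $o(D)$. This is a contradiction.

Finally, fix a breadth-first spanning tree. A user $u$ that closes all its channels outside the tree loses at most $F(u)+2aD$. Since $\sum_uF(u)\le Dn$, there are at most $Cn$ such channels. ∎

### B. The entrant

From now on $D$ denotes the constant bound on the diameter. By Theorem 1, some node $u$ has $F(u)+\deg u\le C$. We fix it throughout Sections III and IV and call it the *entrant*. If it links to $X\subseteq V\setminus\{u\}$, write $t^X_{xy}$ for its shares and $F^X$ for the traffic it forwards. Stability gives
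$$F^X\le l|X|+C.\tag{1}$$

**Lemma 2.** *Let $x,y\ne u$.*

*(a) If $d(x,X)+d(y,X)+2<d(x,y)$, then $t^X_{xy}=1$. If equality holds, then $t^X_{xy}\ge 1/(m(x,y)+1)$.*

*(b) On some routes from $x$ to $y$, mark one interior node whose two neighbors on the route lie in $X$. Give a marked route credit $1/(\lambda+1)$, where $\lambda$ is at least the number of routes that are marked at the same position and agree with it elsewhere. Give the other routes credit $0$. Then $t^X_{xy}$ is at least the average credit.*

*Proof.* Part (a) is immediate. In (b) we may assume that the distance does not drop. Replacing marked nodes by $u$ then gives at least $\sum1/\lambda$ distinct routes through $u$, while at most $m(x,y)$ routes avoid $u$. Apply Jensen's inequality to the concave function $t/(1+t)$. ∎

Let $B(v)$ be the weight of the routes containing $v$. Let the entrant link to the neighbors of $v$, and mark $v$ with $\lambda=1$. By (1) and Lemma 1(a),
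$$\deg v\ge cB(v)-C,\qquad F(v)\ge(1-s)(B(v)-2).\tag{2}$$
It therefore suffices to find nodes with large $B(v)$.

For $M\ge\max(2,\deg u)$, define the *core* $K=\{v:\deg v>M\}$. Then $|K|\le Cn/M$. An *approach* of $x$ is a path of length at most $D$ that starts at $x$ and meets $K$ exactly in its last node. Each node has at most $A=M^{D+1}$ approaches.

Let $w(g)$ count the nodes with an approach ending at $g$. Let $f(g,g')$ be the weight of the routes whose first core node is $g$ and whose last is $g'$. Then $f$ is symmetric, and
$$\sum_g w(g)\le An,\qquad f(g,g')\le \frac{w(g)w(g')}{n},\qquad \sum_{g'}f(g,g')\le\min\{w(g),B(g)\}.\tag{3}$$
If $d(g,g')=2$, let $\lambda(g,g')$ count the common neighbors. Each of them carries the same part $\theta(g,g')=f(g,g')/\lambda(g,g')$ of this weight.

**Lemma 3.** *The routes that miss $K$, or contain two core nodes at distance at least $3$, have weight at most $A+C(|K|+1)$. Moreover, $K$ can be ordered so that $\sum_{g'\text{ after }g}\theta(g,g')\le C$ for every $g$. The constants do not depend on $M$.*

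*Proof.* Each node reaches at most $A$ nodes by routes that miss $K$. The first claim now follows from Lemma 2(a) and (1) with $X=K$.

For nonempty $X\subseteq K$, Lemma 2(b) and (1) give $\sum_{g,g'\in X}\theta(g,g')\le C|X|$. To obtain the order, repeatedly remove a node with the smallest $\theta$-sum to the remaining nodes. ∎

### C. The square-root law

**Theorem 2.** *Fix $0\le s<1$, $a,b,l>0$ and $\varepsilon>0$. Under either rule and for large $n$, every equilibrium has a set of $O_\varepsilon(\sqrt n)$ nodes that contains an intermediary for a $1-\varepsilon$ fraction of the traffic. Moreover, some node $v$ has $\deg v\ge c\sqrt n$ and $F(v)\ge c\sqrt n$.*

*Proof.* Fix $M$ so large that the routes in Lemma 3 have weight at most $\varepsilon n$. For small constants $\eta,\gamma>0$, let $Z=\{v:B(v)\ge\gamma^2\sqrt n\}$. Then $|Z|\le C\sqrt n/\gamma^2$. We bound the weight of the remaining routes that avoid $Z$.

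Call $g\in K$ *light* if $\eta\deg g\le w(g)\le\gamma\sqrt n$. At most $A\sqrt n/\gamma$ nodes violate the upper bound. By (3), the routes avoiding $Z$ whose first or last core node is not light have weight at most $C\eta n+2A\gamma n$. Light pairs have $f\le\gamma^2$, so those at distance at most $1$ contribute at most $C\gamma^2n$.

Now consider light pairs at distance $2$. By symmetry, assume that $g$ precedes $g'$. The pairs with $\lambda(g,g')\le\eta w(g)$ contribute at most $C\eta An$ by Lemma 3. The others satisfy $\theta(g,g')\le w(g')/(\eta n)$. A middle node $v$ therefore carries at most $\deg(v)W(v)/(\eta n)$ of their weight, where $W(v)$ is the sum of $w$ over the light neighbors of $v$.

The middle nodes with $W(v)\le\eta^2n$ carry at most $C\eta n$ in total. Since
$$\sum_vW(v)=\sum_{g\text{ light}}w(g)\deg g\le An\cdot\gamma\sqrt n/\eta,$$
there are at most $A\gamma\sqrt n/\eta^3$ other middle nodes. Those outside $Z$ carry at most $A\gamma^3n/\eta^3$.

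Choose first $\eta$ and then $\gamma$ small. The routes avoiding $Z$ then have weight at most $2\varepsilon n$, and the routes with an endpoint in $Z$ have weight $o(n)$. Lemma 1(a) gives the first claim after renaming $\varepsilon$. For $\varepsilon=1/4$ the set $Z$ is nonempty, and (2) gives the second. ∎

## IV. A Dominant Hub Above the Threshold

We now prove our main result.

**Theorem 3.** *Fix $1/\sqrt5<s<1$ and $a,b,l>0$. Under either rule and for large $n$, every equilibrium has a node $v$ with $\deg v\ge cn$ and $F(v)\ge cn$. If $b>l$, the same holds for every $0\le s<1$.*

By (2), it suffices to rule out a sequence of equilibria with $n\to\infty$ and $\beta=\max_vB(v)/n\to0$. Assume that such a sequence exists. We treat the ordered rule first and give the changes for the averaged rule in Section IV-D.

Let $n_d$ count the nodes of degree $d$, which form *class* $d$. Pass to a subsequence along which $n_d/n\to\pi_d$ for every $d$. By Theorem 1, $\sum\pi_d=1$ and $\sum d\pi_d\le C$. Put $T_d=\sum_{i\ge d}\pi_i\le C/d$.

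Let $M\to\infty$ so slowly that $A\beta^{1/4}\to0$ and $\sum_{d\le M}d\,|n_d/n-\pi_d|\to0$. Then $|K|=o(n)$, and
$$\text{any }o(n)\text{ nodes outside }K\text{ have total degree }o(n).\tag{4}$$

### A. The shape of routes

The *depth* of $x$ is $\delta(x)=d(x,K)$. Call a route between nodes $x,y\notin K$ *regular* if it avoids $u$ and consists of a shortest path from $x$ to $K$, one or two edges inside $K$, and a shortest path from $K$ to $y$.

**Lemma 4.** *The irregular routes have weight $o(n)$. Hence they have traffic $o(n)$ under any ranking.*

*Proof.* Discard the routes of Lemma 3, those containing $u$, and those with an endpoint in $K$. Also discard the routes through the at most $A/\sqrt\beta$ core nodes with $w(g)>\sqrt\beta\,n$. These last routes have weight at most $A\sqrt\beta\,n$.

The remaining core pairs satisfy $f(g,g')\le\sqrt\beta\min\{w(g),w(g')\}$. In particular, routes with a single core node have weight at most $A\sqrt\beta\,n$.

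Next consider routes whose first and last core nodes are joined through one node outside $K$. There are at most $CMn$ such two-edge paths, so those with $\theta\le\beta^{1/4}$ contribute $o(n)$. By Lemma 3, each $g$ has at most $C\beta^{-1/4}$ later partners with larger $\theta$. These contribute at most $CA\beta^{1/4}n=o(n)$.

Every remaining route meets $K$ in two or three consecutive nodes. By Lemma 2(a) and (1), we may also discard the pairs with $d(x,y)>\delta(x)+\delta(y)+2$. A remaining irregular route thus has exactly two core nodes and length $\delta(x)+\delta(y)+2$. It is determined by one approach of $x$ and one of $y$.

Only $o(n)$ nodes have degree in $(M^{1/(4D+4)},M]$. Applying (4) $D$ times shows that all but $o(n)$ nodes have no such node on any approach, and so have at most $M^{1/4}$ approaches. For a pair of these nodes, Lemma 2(a) bounds the weight of the remaining irregular routes by
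$$\frac{\sqrt M}{n\,m(x,y)}\le\frac{2\sqrt M\,t^K_{xy}}{n}.$$
By (1), the total is at most $C\sqrt M(|K|+1)=o(n)$. ∎

Regular routes have length at least $3$. So $X=V\setminus\{u\}$ gives $F^X=n-o(n)$, which contradicts (1) if $l<1$. This proves the last sentence of Theorem 3. From now on $s>1/\sqrt5$.

For $v\notin K$, let $r_v$ count its core neighbors, and let $L_v$ be the traffic of the regular routes containing it. Call $x$ *exclusive* for $v$ if all routes between $x$ and $v$ use the same edge at $v$. Let $\xi_vn$ count these nodes.

Suppose that the entrant links to $X\supseteq K$ and that $d(x,y)$ does not drop. If a regular route from $x$ to $y$ contains some $v\in X\setminus K$, then by Lemma 2(a) it has exactly two core nodes, $v$ has depth $1$, and it contains no further node of $X$. Mark the core node next to $v$. Since the share is $1$ whenever the distance drops, Lemma 2(b) justifies two ways to bound $F^X$ from below.

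- **(C1)** On each regular route that meets $X\setminus K$, choose one such node $v$. Credit the entrant with all of the route's new traffic if $\delta(v)\ge2$, and with the fraction $1/(r_v+1)$ if $\delta(v)=1$. The latter may be raised to $1/2$ if the route ends at $v$ and starts at an exclusive node.
- **(C2)** Suppose that all $v\in X\setminus K$ have depth $1$ and $r_v\ge3$. On each regular route, credit the fraction $1/(r_v+1)$ for every such $v$ on it. Credit a further $1/2$ if the distance between its endpoints drops.

### B. Entry and exit conditions

We say that *almost every* node satisfies an inequality if all but $o(n)$ nodes satisfy it up to an additive $o(1)$. Since $T_d\to0$, this can be checked one degree at a time. We call a node *exceptional* if it fails one of the statements below, or is $u$ or a neighbor of $u$.

Let $q_v$ be the popularity of the position of $v$ in the ranking of all nodes. Put
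$$Q(t)=(1-s)t^{-s},\qquad Q_d=Q(T_{d+1}).$$
In the limit, class $d$ covers the popularities from $Q_{d-1}$ to $Q_d$. By Lemma 4, for almost every $v$ the regular routes ending at $v$ have weight $1$ and traffic $q_v$. In particular $L_v\ge q_v$.

The next lemma says that one more channel to $v$ does not pay, even after the resulting rise in the rank of $v$.

**Lemma 5.** *We have $T_d>0$ for all $d$. Almost every node $v$ of degree $d$ satisfies*
$$L_v+Q_d-q_v\le l\qquad\text{if }\delta(v)\ge2,$$
$$\frac{L_v+Q_d-q_v}{r_v+1}+\Big(\frac12-\frac1{r_v+1}\Big)q_v\xi_v\le l\qquad\text{if }\delta(v)=1.\tag{5}$$

*Proof.* Suppose that a set $P$ of $\Omega(n)$ nodes of degree $d$ violates these bounds by a constant $\tau>0$. We may assume that $P$ avoids $u$ and its neighbors. Choose $\varepsilon\to0$ with $|K|+\sqrt n=o(\varepsilon n)$. Let $X$ consist of $K$ and a sample that contains each node of $P$ independently with probability $\varepsilon$.

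Except with probability $e^{-\Omega(\varepsilon n)}$, we have $|X|\le2\varepsilon n$. Then no node loses more than $2\varepsilon n+1$ positions. Shifting every position by this amount removes only $o(n)$ traffic. Each sampled node reaches position at most $T_{d+1}n+o(n)$, and hence popularity $Q_d-o(1)$.

Apply (C1) to the routes with exactly one sampled node. A given node of $P$ on a route is the only sampled one with probability $(1-o(1))\varepsilon$. Therefore $\mathbb E F^X\ge\varepsilon(|P|(l+\tau)-o(n))$, which contradicts (1).

If $\pi_d>0$ and $T_{d+1}=0$, the same argument applies with $Q_d$ replaced by an arbitrarily large constant. Since $r_v\le d$, this is impossible. Hence all $T_d$ are positive. ∎

Conversely, the channels that are present must pay for themselves.

**Lemma 6.** *Almost every node $v$ has no neighbor of the same depth. If $\delta(v)\ge2$, it has at most $C$ neighbors of smaller depth. If $r_v\ge2$, then $l\,r_v\le L_v+C\xi_v^{1-s}$.*

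*Proof.* For each node outside $K$, select among its edges to smaller depth one with the most regular traffic. Add shortest paths from one core node to all the others, which have $o(n)$ edges in total. The resulting spanning subgraph $G_0$ has diameter at most $4D$.

Let $e=oo'$ be an edge outside $G_0$, owned by $o$. Let $\chi_e$ be the fraction of the payments of $o$ that go to nodes for which every route from $o$ uses $e$. By Lemma 1(b), closing $e$ raises the fees of $o$ by at most $4aD\chi_e+o(1)$.

Closing $e$ lowers the revenue of $o$ by at most the traffic on $e$. Indeed, its share of a pair falls by at most the fraction of routes using $e$. No receiver other than $o$ and $o'$ becomes less popular, and every route through $o$ to $o'$ uses $e$. Thus
$$l\le \operatorname{traffic}(e)+C\chi_e+o(1).\tag{6}$$
Since $\chi_e\le\operatorname{traffic}(e)$, every edge outside $G_0$ has traffic at least $c$.

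For almost every $v$, its edges have irregular traffic $o(1)$ and avoid the added paths. Also, the values $\chi_e$ sum to at most $1$ for each owner. So for almost every $v$ they sum to $o(1)$ over its edges owned by core nodes.

An edge between nodes of equal positive depth has no regular traffic, which gives the first claim. Each regular route containing $v$ uses exactly one edge from $v$ to smaller depth. Since $L_v\le l$ at depth at least $2$, the second claim follows.

For the third claim, sum (6) over the $r_v-1$ unselected edges from $v$ to $K$. Their average regular traffic is at most $L_v/r_v$. By Lemma 1(a), those owned by $v$ satisfy $\sum\chi_e\le C\xi_v^{1-s}$. ∎

Now let $d$ be large, so that $Q_d>4l$. By Lemma 5, almost every $v$ of degree $d$ has depth $1$ and $r_v\ge\max\{3,cq_v\}$. Lemma 6 gives
$$\frac{L_v}{r_v+1}\ge l-\frac{C}{q_v}.\tag{7}$$
Substituting this into (5) gives $\xi_v\le C/q_v^2$. Hence
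$$l\,r_v-Cq_v^{-2(1-s)}\le L_v\le l(r_v+1)-(Q_d-q_v).\tag{8}$$

### C. A profitable deviation

For a large degree $d^*$, let $P_1$ be the set of non-exceptional nodes outside $K$ with degree at least $d^*$. Write $T=T_{d^*}$. In the limit, $P_1$ receives the fraction $\alpha=T^{1-s}$ of each sender's payments. By (7), the credits $L_v/(r_v+1)$ on $P_1$ fall short of its price $l|P_1|$ by at most $CT^{1+s}n+o(n)$.

**The case $s>1/2$:** Take $X=K\cup P_1$. This preserves the ranking outside the exceptional nodes, so the traffic changes by $o(n)$. The distance drops for all pairs in $P_1$ that have a regular route. By (C2),
$$F^X-l|X|\ge\big(\tfrac12T^{2-s}-CT^{1+s}\big)n-o(n).$$
For small $T>0$ this contradicts (1).

**The case $1/\sqrt5<s\le1/2$:** Put $z=1/s\in[2,\sqrt5)$. We add to $X$ a second set, whose members gain much popularity from one more channel.

Define the *width* $\omega_d=Q_d-Q_{d-1}$ and the *excess* $E_d=ld-Q_d$. For $v$ of degree $d$, put $\sigma_v=1+d-r_v$. For large $d$ and almost every such $v$,
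$$\omega_d\le l+C/Q_{d-1},\qquad E_d\ge-C,\qquad \sigma_v\ge cE_d.\tag{9}$$
If $\pi_d>0$, the first bound follows from (8) for nodes near the bottom of the class, since $2(1-s)\ge1$. The second follows from $Q_d\le l(r_v+1)\le l(d+1)$. If $\pi_d=0$, then $\omega_d=0$ and $E_d>E_{d-1}$.

For the third bound, (4) shows that almost every $v$ has no exceptional neighbor outside $K$. Its $d-r_v$ neighbors outside $K$ then have depth $2$ and carry regular traffic at most $l$ each. Thus $L_v\le q_v+C\sigma_v$, and (8) gives $ld\le Q_d+C\sigma_v$.

*Choosing a scale.* Let $d_k$ be the least $d$ with $Q_{d-1}\ge2^k$, and put $\bar\sigma_k=\max\{1,E_{d_k-1}\}$. The widths are bounded, so $T_{d_k}=\Theta(2^{-zk})$. Hence $\bar\sigma_k\le Cd_k\le C2^{zk}$. There are therefore arbitrarily large $k$ with $\bar\sigma_{k+1}\le2^{z+1}\bar\sigma_k$.

Take such a $k$, and write $I=2^k$, $\bar\sigma=\bar\sigma_k$ and $\mathcal D=[d_k,d_{k+1})$. The classes in $\mathcal D$ have total density $\Theta(I^{-z})$, and each has $\pi_d\le CI^{-z-1}$.

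We have $E_d-E_{d-1}=l-\omega_d$. At most $CI$ of these increments in $\mathcal D$ are negative, because the widths sum to at most $CI$. By (9), each is at least $-C/I$. Consequently
$$\sum_{d\in\mathcal D}(l-\omega_d)^+\le C\bar\sigma,\qquad \sigma_v\ge c\bar\sigma\ \text{ for almost every $v$ with degree in }\mathcal D.\tag{10}$$

*The deviation.* Let $P_2$ consist of the lowest-ranked $1/I$ fraction of each class in $\mathcal D$, without exceptional nodes. For a large constant $R$, choose $d^*$ so that $RI^{-2}\le\alpha\le2RI^{-2}$. This is possible because the widths are bounded. Since $Q(T)=\Theta(\alpha^{-1/(z-1)})$ and $z<3$, we have $d^*>d_{k+1}$ for large $I$. The entrant links to $X=K\cup P_1\cup P_2$.

A node of $P_2$ in class $d$ moves from the bottom $1/I$ fraction of that class's positions to at least the top $1/I$ fraction. Its popularity rises by at least $\omega_d-C/I$. By (8),
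$$l-\frac{L_v+\omega_d-C/I}{r_v+1}\le\frac CI\Big((l-\omega_d)^++\frac1I\Big).$$
By (10), these shortfalls sum to at most $C\bar\sigma I^{-z-3}n$ over $P_2$.

Let $S$ be the set of nodes with a shortest path to $K$ that meets $P_1\cup P_2$. It contains $P_2$ and the neighbors of $P_2$ of depth $2$. Lemma 6 and (10) give
$$|S|\ge c\bar\sigma|P_2|\ge c\bar\sigma I^{-z-1}n.$$
For $x\in S$ and $y\in P_1$, the new distance is at most $\delta(x)+1$, while a regular route has length at least $\delta(x)+2$. The extra credit in (C2) is therefore at least $\alpha|S|/2-o(n)$.

It remains to account for receivers that lose popularity. Up to $o(n)$ traffic, they lie outside $X$, have depth $1$, and have degree in $[d_k,d_{k+1}]$. Together they receive at most $CI^{1-z}$ from each sender. A regular route to one of them meets $P_1\cup P_2$ only if it starts in $S$, and its credit $1/(r_v+1)$ is at most $C/I$. The loss is thus at most $C|S|I^{-z}$.

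Altogether,
$$F^X-l|X|\ge|S|\Big(\frac\alpha2-CI^{-z}\Big)-C\bar\sigma I^{-z-3}n-C\alpha^{\frac{z+1}{z-1}}n-o(n).$$
Since $z\ge2$, we can fix $R$, independently of $k$, so that the first two terms sum to at least $I^{-z-3}n$. The third term is $O_R(I^{-2(z+1)/(z-1)})\,n$, and
$$\frac{2(z+1)}{z-1}>z+3\iff z^2<5.$$
For large $k$ the entrant therefore gains $\Omega(n)$, which contradicts (1).

### D. The averaged rule

Lemmas 1–4 and inequality (6) hold under both rules. Deleting a sender $x\notin K$ changes the degrees of only $o(n)$ nodes, so by Lemma 1(b) it affects only $o(1)$ of that sender's payments.

Let $\bar Q_d$ be the mean of $Q$ on $[T_{d+1},T_d]$, or $Q(T_d)$ if $\pi_d=0$. A node of degree $d$ now has popularity $\bar Q_d$. When sampled in Lemma 5, it reaches popularity $\bar Q_{d+1}$. We therefore redefine $q_v=\bar Q_d$ and $Q_d=\bar Q_{d+1}$. Lemmas 5 and 6, and (7)–(9) for classes with $\pi_d>0$, then hold with the same proofs.

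By convexity, $\bar Q_d$ is at most the midpoint of the two end values of $Q$ on the class. This has two consequences. First, $Q$ varies by at most $2\omega_d$ on class $d$, which gives the same estimates for $T_d$ and $\pi_d$. Second, a class with $\pi_d=0$ has $\omega_d\le\omega_{d+1}$, and has $\omega_d=0$ unless $\pi_{d+1}>0$. So (9) extends to these classes.

Finally, let $P_2$ contain any $1/I$ fraction of each class in $\mathcal D$. A chosen node of degree $d$ joins class $d+1$. The ends of that class's interval of positions move by at most $n\max\{\pi_d,\pi_{d+1}\}/I+o(n)$. The node's popularity thus again rises by at least $\omega_d-C/I$, and the rest of Section IV-C applies as written. This completes the proof of Theorem 3. ∎

## V. Equilibria Without a Dominant Hub

We now show that neither the threshold nor the square-root law can be improved.

**Theorem 4.** *For every $0\le s<1/\sqrt5$ there is $l_0$ with the following property. Fix $a,b>0$ and $l\ge l_0\max\{a,b\}$. Under the ordered rule and for all large $n$, there is an equilibrium in which every node $v$ has $\deg v=O(\sqrt n)$ and $F(v)=O(\sqrt n)$.*

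We first assume $s>0$ and put $z=1/s>\sqrt5$. In this section $c,C$ depend only on $s$, whereas $O(\cdot)$ may also depend on $l$. We choose $l$ large, then a constant $\gamma$ small, and then $n$ large. The threshold enters through the following inequality.

**Lemma 7.** *There is $\varepsilon\in(0,1/20]$ such that every sequence with $0\le\varphi_j\le C_1j^{-1-z}$ satisfies*
$$\Big(\sum_j\varphi_j\Big)\Big(\sum_jj\varphi_j\Big)\le C_2\,\mathcal E,\qquad \mathcal E=\sum_j\big(j^{-2-\varepsilon}\varphi_j+j^z\varphi_j^2\big),$$
*where $C_2$ depends only on $z$ and $C_1$.*

*Proof.* Decreasing $z$ strengthens the claim, so assume $\sqrt5<z<3$. Since $z^2>5$, we can choose $\varepsilon$ with $\frac{z-1}{2+\varepsilon}\ge\frac{3-z}{z-1}$.

Let $\alpha=\sum j\varphi_j$, which is bounded. The terms with $j>C\alpha^{-1/(z-1)}$ contribute at most $\alpha/2$. Cauchy–Schwarz on the other terms gives $\mathcal E\ge c\,\alpha^{2+(3-z)/(z-1)}$.

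Put $I=\alpha^{-1/(2+\varepsilon)}$. Then $\alpha\sum_{j\le I}\varphi_j\le\mathcal E$, and
$$\alpha\sum_{j>I}\varphi_j\le\sum_{j>I}\big(j^z\varphi_j^2+\alpha^2j^{-z}\big)\le\mathcal E+C\alpha^{2+(z-1)/(2+\varepsilon)}\le C\mathcal E.\qquad∎$$

### A. The network

Let $h=\lfloor\gamma\sqrt n\rfloor$, and let $N$ be the largest label with $q(N)\ge l/10$. Then $cnl^{-z}\le N\le Cnl^{-z}$. Labels up to $h$ are *hubs*, labels $h+1,\dots,N$ are *shops*, and the rest are *leaves*.

The hubs form a clique, with ownership chosen so that each hub has a clique edge it does not own. Each leaf has one channel, owned by its parent, which is a hub or a shop. Each shop has $\mu=\lceil2l\rceil$ leaves and forms with them a *block* of $\sigma=\mu+1$ nodes.

**Classes of shops:** Put
$$\bar q=\tfrac12(1-s)(1+2^s),\qquad \eta_j=j^{-1-\varepsilon},\qquad \tau_j=lj-\sigma-\mu\bar q+3\sum_{i\ge j}\eta_i .$$
Shop $v$ is in class $j$ if $\tau_j\le q(v)<\tau_{j+1}$. All classes satisfy $3\le j\le J$, where $J=O(n^{s/2})$.

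Write $N_j=nl^{-z}j^{-1-z}$, so that $jN_j=\Omega(\sqrt n)$. On class $j$ we have $clj\le q(v)\le Clj$. Consecutive popularities there differ by between $cl/N_j$ and $Cl/N_j$, so the class has at most $CN_j$ members.

Set $\vartheta=n^{-0.49}$. Since $\eta_j/(j+1)\ge n^{-0.46}$, an error $O(\vartheta)$ is negligible compared with $\eta_j/(j+1)$.

**Channels to shops:** Each shop $v$ of class $j$ is linked to an independent, uniformly random set $R_v$ of $j$ hubs. The hubs own these channels. By Chernoff bounds and a union bound, we can fix the sets so that the following hold.

1. Each hub has $O(\sqrt n\,j^{-z}+\log n)$ shops of class $j$, and at most $Cl^{-z}n/h$ shops in total.
2. Two hubs have $O(\log n)$ common shops. Here the mean is $O(\sum_j N_jj^2/h^2)=O(1)$.
3. For each hub $g$, we have $\sigma\sum_{v:\,g\in R_v}(1-1/|R_v|)=W+O(n^{0.26})$, where $W=O(\sqrt n)$ is the common mean.
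4. Each hub has at least $N/h$ shops of class at most $5$. Indeed, all labels in $(N/2,N]$ have such a class.

**Leaves of hubs:** Distribute the remaining leaves so that hub $k$ has degree $\Delta_0+\lfloor q(k)\rfloor+2(h-k)$ for a common $\Delta_0$. Hub $1$ also takes the remainder of fewer than $h$ leaves. Each hub then has between $n/(2h)$ and $2n/h$ leaves. Degrees are nonincreasing in the label, so positions equal labels.

A node is *attached* to hub $g$ if it is $g$, a leaf of $g$, or in the block of a shop linked to $g$. By property 1, there are $O(\sqrt n)$ such nodes, with total popularity $O(\sqrt n)$. A hub forwards only payments with an endpoint attached to it, and a shop only those of its leaves. The bounds on degrees and traffic in Theorem 4 follow.

**Leaves of shops:** We still have to choose the labels of these leaves. For a shop $v$ of class $j$, let $Z_v=O(j\sqrt n)$ count the nodes attached to some hub of $R_v$. This number does not depend on the leaf labels. Put
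$$\zeta_v=\frac{lj\,(jW-Z_v)}{n}=o(1),\qquad m_v=\sigma+\zeta_v+\sum_{y\text{ leaf of }v}q(y).$$
We arrange that $lj+\eta_j\le\tau_j+m_v\le lj+2\eta_j$.

It suffices to choose each leaf of $v$ with popularity in a prescribed interval of length $\eta_j/\mu$, within $C/\mu$ of $\bar q$. For large $l$ this interval lies inside $(q(n),q(n/2))$ and contains at least $cn\eta_j/\mu$ labels. Process the shops by decreasing class. Classes $j$ and above use at most $C\mu n(lj)^{-z}$ labels, so enough labels remain because $z>2$. We obtain
$$\tau_j+m_v\ge lj+\eta_j,\qquad \tau_{j+1}+m_v\le l(j+1)-\eta_j.\tag{11}$$

### B. The value of one channel

Let $u$ be a hub, and let $R(x)$ be the set of hubs other than $u$ to which $x$ is attached. Suppose that $u$ is linked to shop $v$, and put $k=|R(v)|$. Consider a pair with one endpoint in the block of $v$ and the other endpoint $x\ne u$ outside it. Counting routes through the clique gives the share of $u$.

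- If $x$ is not attached to $u$, the share is $1/(k+1)$ when $R(x)\cap R(v)=\emptyset$, and $0$ otherwise.
- If $x$ is attached to $u$ and $R(x)\cap R(v)=\emptyset$, the share is $1$.

The *value* of the channel $uv$ is the difference in $F(u)$ with and without it, when the traffic and all other channels are held fixed.

**Lemma 8.** *For a shop $v$ of class $j$, the value of $uv$ is*
$$\frac{q(v)+m_v}{k+1}+O(\vartheta),$$
*where $k+1=j$ if $u\in R_v$, and $k+1=j+1$ otherwise. The formula remains valid if the popularity $q(v)$ is changed by $O(1)$.*

*Proof.* Only pairs with exactly one endpoint in the block of $v$ are affected. Let $x$ be the other endpoint. The channel adds share $1/(k+1)$ for the $n-Z_v+O(\sqrt n)$ nodes $x$ attached neither to $u$ nor to $R(v)$. It adds $1-1/|R_{v'}|$ for $x$ in the block of another shop $v'$ of $u$, with $O(j\log n)$ exceptions by property 2. It adds nothing otherwise.

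Let $\rho=lj+O(1)$ be the popularity of the block. Removing the sender from the ranking changes it by a factor $1+O(1/h)$. By property 3, incoming payments contribute
$$\frac{\rho}{n}\Big(\frac{n-Z_v}{k+1}+W\Big)+O(\vartheta)=\frac{\rho+\zeta_v}{k+1}+O(\vartheta).$$
The nodes attached to any one hub receive a fraction $O(n^{-1/2})$ of each sender's payments. So outgoing payments contribute $\sigma/(k+1)+O(\vartheta)$. ∎

### C. Stability

Let an arbitrary user $u$ deviate. It must keep the channels to its own leaves. Let $A^+$ and $A^-$ be the shops to which it opens and closes channels, and define $H^+$ and $H^-$ likewise for hubs. Let $Y$ be the leaves to which it opens channels, and let $\kappa\ge1$ be the total number of changes.

**Step 1: channels to leaves.** A node of $Y$ still ranks below all shops. So the new traffic with an endpoint in $Y$ is at most $(2+l/10)|Y|$.

Consider a pair with no endpoint in $Y\cup\{u\}$. If an endpoint is a leaf of $u$, the share of $u$ is $1$ regardless of $Y$. Otherwise each endpoint is at least as close to some hub other than $u$ as it is to $u$. A route through $y\in Y$ must then join two blocks along $v',u,y,v$, where $v$ is the parent of $y$.

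If $v$ has class $j$, at least $j-1$ routes through other hubs have the same length. So $y$ raises the share by at most $1/(j-1)$. The remaining traffic between the block of $v$ and all other blocks is at most $Cjl^{2-z}$, so this earns at most $1$.

Each channel to $Y$ thus makes a net loss of at least $l/2$. When computing revenue below, we delete these channels and set $p'=0$ on pairs with an endpoint in $Y$.

**Step 2: new channels to shops.** Let $a_j$ count the members of $A^-$ in class $j$. The $i$-th member $v$ of $A^+$ in class $j$ still ranks below the earlier $i-1$. It also ranks below all higher classes, except for $a_{j+1}$ nodes. Its new popularity satisfies
$$q'_v\le\tau_{j+1}-\frac{cl(i-1)}{N_j}+\frac{Cl\,a_{j+1}}{N_j}.$$
By property 1, $(1+a_{j+1})/(jN_j)=O(\vartheta)$. So (11) gives
$$\frac{q'_v+m_v}{j+1}-l\le-\frac{\eta_j}{j+1}-\frac{c\,l\,i}{jN_j}+O(\vartheta).\tag{12}$$

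Let $nl^{-z}\varphi_j$ count the members of $A^+$ in class $j$. By Lemma 7, the traffic $\Pi$ between blocks of $A^+$ satisfies
$$\Pi\le Cnl^{2-2z}\Big(\sum\varphi_j\Big)\Big(\sum j\varphi_j\Big)\le Cl^{2-z}\cdot nl^{-z}\mathcal E.$$
Half of the first loss in (12), together with the second, sums to at least $c\,nl^{-z}\mathcal E$. Also $nl^{-z}\mathcal E\le C|A^+|$. For large $l$ we conclude that $\Pi\le|A^+|$ and
$$\Pi+\sum_{v\in A^+}\Big(\frac{q'_v+m_v}{j+1}-l\Big)\le-\sum_{v\in A^+}\frac{\eta_j}{2(j+1)}+O(\kappa\vartheta).\tag{13}$$
In such sums, $j$ denotes the class of $v$.

**Step 3: the deviator is a hub.** The other hubs keep their relative order, since their degrees differed by at least $2$. By the choice of hub degrees, the popularity of $u$ changes by at most $\kappa+2$. The popularity of each node in $A^+\cup A^-\cup Y$ changes by $O(1)$. Lemma 1(b) gives
$$\sum_y|p'_{xy}-p_{xy}|=O(\kappa/n)\tag{14}$$
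for the actual new traffic, whenever $x=u$ or $x$ is not a hub. New channels bring $u$ closer only to $Y$ and to the blocks of $A^+$. So it saves $O(\kappa\vartheta)$ in fees.

We compute the change in revenue in four stages.

*Close $A^-$ at the old traffic.* By Lemma 8 and (11), each channel loses at least $l+\eta_j/j-O(\vartheta)$. Pairs with both endpoints in blocks of $A^-$ require a correction of only $O(|A^-|n^{-1/2})$.

*Replace $p$ by $p'$.* By (14), the $O(\sqrt n)$ senders attached to $u$ add at most $O(\kappa\vartheta)$. For other senders, only receivers attached to $u$ matter. Leaves outside $Y$ do not rise in the ranking. A retained shop of class $j$ rises by at most $a_j$ positions, and $u$ has share at most $1/j$ on these pairs. By property 1, class $j$ adds
$$O\Big(\frac{a_j(\sqrt n\,j^{-z}+\log n)}{jN_j}\Big)=O(a_j\vartheta).$$

*Open $A^+$.* Pairs joining two of its blocks add at most $\Pi$. On the other pairs, the count in Lemma 8 bounds the gain from $v$ by $(q'_v+m_v)/(j+1)+O(\vartheta)$. Indeed, the $O(\sqrt n)$ senders in blocks of $A^-$ now contribute share at most $1/(j+1)$ each. The non-hub nodes originally attached to $u$ still have total popularity $O(\sqrt n)$. So (13) applies.

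*Close $H^-$.* By Lemma 1(c), this loses some amount $\Lambda\ge0$.

The total gain in utility is at most
$$-\sum_{v\in A^-}\frac{\eta_j}{j}-\sum_{v\in A^+}\frac{\eta_j}{2(j+1)}-\frac l2|Y|+l|H^-|-\Lambda+O(\kappa\vartheta).\tag{15}$$
We can make $N/h^2$ arbitrarily large by decreasing $\gamma$. If $A^-$ contains at least $N/(2h)$ shops of class at most $5$, then half of the first sum is at least $cN/h\ge2lh$. So (15) is negative.

Otherwise, by property 4, $u$ retains at least $N/(2h)$ such shops. For $g\in H^-$, only $O(\log n)$ of them are linked to $g$. On payments from leaves of $g$ to the others, the share of $u$ falls from at least $1/5$ to $0$. Hence
$$\Lambda\ge c|H^-|N/h^2-O(|Y|\vartheta)\ge2l|H^-|-O(|Y|\vartheta),$$
and (15) is again negative.

**Step 4: the deviator is not a hub.** Then $u$ can only open channels. It saves at most $5a$ in fees, since the diameter is at most $5$. Its revenue from its own leaves does not grow: its share there is already $1$, nobody overtakes $u$, and these leaves overtake nobody.

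By Lemma 1(c), we may bound its other shares by pretending that it is adjacent to all hubs. The count in Lemma 8 then applies without the nonnegative term $W$. So (13) bounds its net gain from $A^+$.

If $u$ is a leaf of a shop $v_0$, it also has a free channel to $v_0$. This earns at most $2l$ from pairs on which its share is at most $1/(|R_{v_0}|+1)$. It earns $O(\kappa\vartheta)$ from pairs whose other endpoint lies in a block of $A^+$. If $|H^+|\ge3$, the price of those channels exceeds $2l+5a$, and the deviation loses.

Suppose that $|H^+|\le2$. Then $u$ is adjacent to at most $J+2$ hubs. Consider a pair that avoids the leaves of $u$ and has exactly one endpoint in a block of $A^+$ or of $v_0$. It can be routed through $u$ only if its other endpoint is attached to one of these hubs. There are $O(J\sqrt n)=o(n)$ such nodes, and the share is at most $1/(j+1)$. So these pairs earn $o(1)$ per block. Since $\Pi\le|A^+|$, the new channels make a net loss of at least $\kappa l/2-o(1)>5a$.

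This proves Theorem 4 for $s>0$.

**The case $s=0$:** Take $N=\lfloor n/l^4\rfloor$ and $\sigma=\lceil7l/4\rceil$. Put all shops in class $3$, set $\eta_3=1$, and assign leaves arbitrarily. Then $q(v)+m_v=2\sigma+o(1)\in[3l+1,4l-1]$, which replaces (11). The traffic does not depend on the network, so all rank terms vanish. The traffic between one block and all others is at most $C/l^2$. This gives the bound in Step 1, and also $\Pi\le C|A^+|/l^2$, which implies (13). Steps 3 and 4 are unchanged. ∎

Theorems 2–4 and the stability of the star give the full transition.

**Corollary.** *Consider the ordered rule with fixed prices, where $l/\max\{a,b\}$ is sufficiently large in terms of $s$. The least possible maximum degree of an equilibrium is $\Theta(\sqrt n)$ for $0\le s<1/\sqrt5$, and $\Theta(n)$ for $1/\sqrt5<s<1$. The same holds for the least possible value of $\max_vF(v)$.*

## VI. Related Work

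The closest works are [1]–[3]. They determine when stars, paths, cycles, cliques or complete bipartite graphs are stable. In addition, [2] bounds the price of anarchy under uniform payments, and [1] bounds the length of a shortest path through a hub in terms of the transaction probabilities along it. Theorem 1 bounds the diameter in terms of the prices and $s<1$ alone. Guasoni, Huberman and Shikhelman [7] and Sali and Zohar [8] study topologies that minimize channel costs. We know of no earlier result that forces a hub in every equilibrium of the game of [1], or that identifies a critical Zipf exponent.

Creation games originate with Fabrikant et al. [9]. Two deviations in Theorem 1, falling back on a spanning tree and linking to a set of well-separated centers, adapt standard arguments from that literature [10], [11].

Goyal and Vega-Redondo [12] obtain stars when rents go to indispensable intermediaries. Kleinberg et al. [13] study competition for rents on paths of length two. Arieli et al. [14] prove that all equilibria have a core–periphery form when agents maximize walk-based centralities. Their proof lets one agent imitate the links of several others, which resembles our use of the entrant. In these models the demand between two agents does not depend on their degree ranks, and that dependence is what produces our threshold.

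## VII. Conclusion and Future Work

For Zipf exponents below $1$, selfish channel creation concentrates almost all routing on $O(\sqrt n)$ nodes. Above $1/\sqrt5$, it forces a single node to handle a constant fraction of all payments, and no fixed choice of positive prices prevents this. Below $1/\sqrt5$, such a hub can be avoided when channels are expensive and ties follow a fixed order.

Three questions remain. First, we do not settle the threshold question at $s=1/\sqrt5$ or for $s\ge1$. Second, for $s>0$ our construction uses the ordered rule, so sharpness under the averaged rule is open. Third, it would be useful to know whether capacity limits, or fees chosen by the intermediaries, move the threshold.
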